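\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\toto}{\rightrightarrows}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Short Existence Proof for Vector Equilibria on Dense Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of L\'aszl\'o's existence theorem for weak vector equilibrium problems whose hypotheses are placed on a self segment-dense set. The earlier proofs rest on a lemma, proved by induction, about the denseness of such a set in polytopes. We need no such lemma. We attach to the problem a set-valued map on the whole domain, to which Browder's fixed point theorem applies directly. The argument uses convexity only for pairs of points and does not use local convexity. It also covers the strong problem.
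\end{abstract}

\maketitle

\section{Introduction}

Many existence questions in optimization, game theory and fixed point theory ask for a point $x_0$ of a set $K$ such that $\varphi(x_0,y)\ge0$ for all $y\in K$, where $\varphi:K\times K\to\R$ is given. The basic result on this scalar equilibrium problem is due to Ky Fan \cite{Fan72}. A solution exists when $K$ is nonempty, compact and convex, and $\varphi$ is upper semicontinuous in its first variable, quasiconvex in its second, and nonnegative on the diagonal.

For a bifunction $f$ with values in a space ordered by a convex pointed cone $C$, the problem has two usual forms. The weak one (see \cite{AOS}) asks for $x_0\in K$ with
\begin{equation}\label{weak}
f(x_0,y)\notin-\inte C,\quad\forall y\in K,
\end{equation}
and the strong one asks for $x_0\in K$ with
\begin{equation}\label{strong}
f(x_0,y)\notin-C\setminus\{0\},\quad\forall y\in K.
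\end{equation}

L\'aszl\'o \cite[Theorem 3.1]{L15} showed that \eqref{weak} remains solvable when convexity and the diagonal condition are required only on a self segment-dense set $D\subseteq K$, a notion due to L\'aszl\'o and Viorel \cite{LV13,LV14}. He gave two proofs, one by a partition of unity and Brouwer's theorem, the other by Fan's intersection lemma \cite{Fan61}. Both combine the convexity inequality for $n$ points with the identity
\begin{equation}\label{poly}
\cl\big(\co\{y_1,\dots,y_n\}\cap D\big)=\co\{y_1,\dots,y_n\},\qquad y_1,\dots,y_n\in D,
\end{equation}
which is established in \cite[Lemma 3.1]{LV14}, for locally convex spaces, by induction on $n$. The recent work of Hung \cite[Theorem 2.8]{H} follows the same two routes, again through \eqref{poly}. Related notions of denseness are studied in \cite{JFM,J}.

The proof given here replaces finite subsets of $D$ by open subsets of $K$. For an open set $U$ we collect the points $y\in D$ such that $f(x,y)\in-\inte C$ for all $x\in U\cap D$ simultaneously. The closure of this collection is convex and misses $U$. Letting $U$ shrink to a point, we obtain a set-valued map with convex values, open fibres and no fixed point. By Browder's theorem it has an empty value, and any point where this happens solves \eqref{weak}. Neither \eqref{poly} nor the inequality for $n$ points is needed.

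Two of the ingredients come from elsewhere. Working with alternatives that are better throughout a neighbourhood is a familiar device in the theory of discontinuous games, see Reny \cite{R} and McLennan, Monteiro and Tourky \cite{MMT}. The observation that a set which is dense in each of its own segments has a convex closure appears in L\'aszl\'o's later paper \cite[Lemma 2.12]{L16}, where it is applied to epigraphs. We include its one-sentence proof. Our contribution is to combine these two ideas in the map \eqref{T} below.

Section 2 contains the definitions and Browder's theorem, together with its derivation from Brouwer's theorem, which is the only substantial result we take for granted. The main theorem is proved in Section 3, and Section 4 deals with problem \eqref{strong}.

\section{Preliminaries}

Throughout, $X$ and $Z$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty and convex, and $C\subseteq Z$ is a convex cone which is pointed, that is, $C\cap(-C)=\{0\}$. From now on, open subsets, neighbourhoods and closures in $K$ refer to the relative topology of $K$. We write $[u,v]$ for the closed segment joining $u$ and $v$. The following notions are those used in \cite{L15}.

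\begin{definition}
A set $D\subseteq K$ is \emph{self segment-dense} in $K$ if it is dense in $K$ and $[u,v]\cap D$ is dense in $[u,v]$ whenever $u,v\in D$.
\end{definition}

\begin{definition}\label{defs}
A map $g:K\to Z$ is \emph{$C$-upper semicontinuous} at $x\in K$ if, for each neighbourhood $V$ of $g(x)$, it sends some neighbourhood of $x$ into $V-C$. It is $C$-upper semicontinuous on a subset of $K$ if this holds at each point of that subset. It is \emph{$C$-convex on $D$} if
\[
g\Big(\sum_{i=1}^n\lambda_iy_i\Big)\in\sum_{i=1}^n\lambda_ig(y_i)-C
\]
for every convex combination $\sum_{i=1}^n\lambda_iy_i$ of points of $D$ which itself lies in $D$.
\end{definition}

The set $\inte C$ is convex, and $\inte C+C$ is an open subset of $C$. So for $N=-\inte C$ we have:
\begin{equation}\label{N1}
N\text{ is convex and }N-C\subseteq N.
\end{equation}
If $g$ is $C$-upper semicontinuous at $x$, then the choice $V=N$ gives:
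\begin{equation}\label{N2}
g(x)\in N\ \Longrightarrow\ g\text{ sends a neighbourhood of $x$ into }N.
\end{equation}

The \emph{fibres} of a set-valued map $T:K\toto K$ are the sets $T^{-1}(y)=\{x\in K:y\in T(x)\}$. The next lemma is Browder's fixed point theorem \cite[Theorem 1]{B}. We add the standard proof to keep the paper self-contained.

\begin{lemma}\label{browder}
Let $K$ be compact, and let $T:K\toto K$ have nonempty convex values and open fibres. Then $x\in T(x)$ for some $x\in K$.
\end{lemma}

\begin{proof}
Finitely many fibres $T^{-1}(y_1),\dots,T^{-1}(y_n)$ cover $K$. On the standard simplex $\Delta\subseteq\R^n$ put $\pi(\lambda)=\sum_i\lambda_iy_i$. Let $d_i(\lambda)$ be the distance from $\lambda$ to the closed set $\{\mu\in\Delta:y_i\notin T(\pi(\mu))\}$, with $d_i=1$ if that set is empty. Then $\sum_jd_j>0$ on $\Delta$, and by Brouwer's theorem the continuous map $(d_1,\dots,d_n)/\sum_jd_j$ of $\Delta$ into itself has a fixed point $\lambda$. Let $x=\pi(\lambda)$. If $\lambda_i>0$, then $d_i(\lambda)>0$, so $y_i\in T(x)$. As $T(x)$ is convex, $x\in T(x)$.
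\end{proof}

\section{The Weak Vector Equilibrium Problem on Self Segment-Dense Sets}

We now prove \cite[Theorem 3.1]{L15}. The statement differs from the original only in that $X$ and $Z$ need not be locally convex.

\begin{theorem}\label{main}
Let $X$ and $Z$ be Hausdorff topological vector spaces, and let $C\subseteq Z$ be a convex pointed cone with nonempty interior. Let $K\subseteq X$ be nonempty, convex and compact, and let $D$ be self segment-dense in $K$. Suppose that $f:K\times K\to Z$ has the following properties:
\begin{itemize}
\item[(i)] for each $y\in D$, the map $f(\cdot,y)$ is $C$-upper semicontinuous on $K$;
\item[(ii)] for each $x\in K$, the map $f(x,\cdot)$ is $C$-upper semicontinuous on $K\setminus D$;
\item[(iii)] for each $x\in D$, the map $f(x,\cdot)$ is $C$-convex on $D$;
\item[(iv)] $f(x,x)\notin-\inte C$ for each $x\in D$.
\end{itemize}
Then there is $x_0\in K$ such that $f(x_0,y)\notin-\inte C$ for all $y\in K$.
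\end{theorem}

\begin{proof}
Put $N=-\inte C$. With $U$ ranging over the open subsets of $K$, define
\[
H(U)=\{y\in D: f(x,y)\in N\text{ for all }x\in U\cap D\}
\]
and
\begin{equation}\label{T}
T:K\toto K,\qquad T(x)=\bigcup_{U\ni x}\cl H(U).
\end{equation}

\emph{The fibres of $T$ are open}, because $T^{-1}(y)$ is the union of the open sets $U$ for which $y\in\cl H(U)$.

\emph{The map $T$ has no fixed point.} By (iv), $U$ misses $H(U)$. Being open, it also misses $\cl H(U)$.

\emph{The values of $T$ are convex.} Let $u,v\in H(U)$ and $w=tu+(1-t)v\in D$, where $t\in[0,1]$. For every $x\in U\cap D$, (iii) and \eqref{N1} give
\[
f(x,w)\in tf(x,u)+(1-t)f(x,v)-C\subseteq N.
\]
Thus $[u,v]\cap D\subseteq H(U)$, and so $[u,v]\subseteq\cl H(U)$ by self segment-denseness. For each $t\in[0,1]$, the continuous map $(u,v)\mapsto tu+(1-t)v$ therefore sends $H(U)\times H(U)$, and hence also its closure, into $\cl H(U)$. This says that $\cl H(U)$ is convex. Since $H(U)\cup H(U')\subseteq H(U\cap U')$, the set $T(x)$ is a directed union of convex sets, so it is convex.

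By Lemma \ref{browder}, there is $x_0\in K$ with $T(x_0)=\emptyset$. Suppose that $f(x_0,y)\in N$ for some $y\in K$. By (ii), \eqref{N2} and the denseness of $D$, we may take $y\in D$. By (i) and \eqref{N2}, $f(\cdot,y)$ then sends an open set $U\ni x_0$ into $N$. Hence $y\in H(U)\subseteq T(x_0)$, a contradiction.
\end{proof}

\begin{remark}
No proof can avoid a tool as strong as Brouwer's theorem, because Theorem \ref{main} contains it. Let $g$ be a continuous self-map of a nonempty compact convex set $K\subseteq\R^m$, and take $D=K$, $Z=\R$, $C=[0,\infty)$ and $f(x,y)=\langle x-g(x),y-x\rangle$. The conclusion at $y=g(x_0)$ reads $-\|x_0-g(x_0)\|^2\ge0$.
\end{remark}

\begin{remark}
Compactness served only to cover $K$ by finitely many fibres in Lemma \ref{browder}. Suppose instead that $K$ is closed, and that there are a compact set $K_0\subseteq X$ and a point $y_0\in D$ with $f(x,y_0)\in N$ for all $x\in K\setminus K_0$. Then $y_0\in H(K\setminus K_0)$, so the fibre $T^{-1}(y_0)$ contains $K\setminus K_0$. If all values of $T$ are nonempty, finitely many further fibres cover the compact set $K\cap K_0$. The same proof therefore gives the coercive version \cite[Theorem 3.3]{L15}.
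\end{remark}

Hypothesis (iii) was used only with $n=2$ in Definition \ref{defs}. On a convex set this case implies all the others. On a self segment-dense set it does not, so the proof above uses strictly less than (iii).

\begin{example}
Let $K=[0,2]^2$, $p=(\sqrt2,\sqrt3)$ and
\[
D=\{sp+(1-s)q:\ s\in\Q\cap[0,1],\ q\in\Q^2\cap K\}.
\]
This set is dense in $K$ and stable under rational convex combinations, so it is self segment-dense. Since $p\notin\Q^2$, each $y\in D$ determines its coefficient $s=s(y)$.

Let $u,v,w\in D$, with $u\ne v$ and $w-v=t(u-v)$. Write $u-v=ap+r$ and $w-v=bp+r'$, where $a=s(u)-s(v)$, $b=s(w)-s(v)$ and $r,r'\in\Q^2$. Then
\[
0=\det(u-v,w-v)=\det(p,ar'-br)+\det(r,r').
\]
As $1,\sqrt2,\sqrt3$ are linearly independent over $\Q$, we get $ar'=br$. Hence $a(w-v)=b(u-v)$, so $b=ta$, that is, $s(w)=ts(u)+(1-t)s(v)$.

Extend $s$ by the value $1$ on $K\setminus D$, and take $Z=\R$, $C=[0,\infty)$ and $f(x,y)=s(y)$. Then (i), (ii), (iv) and the case $n=2$ of (iii) hold. But (iii) fails, because $s(p)=1$ while $s$ vanishes at the four corners of $K$.
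\end{example}

\section{The Strong Vector Equilibrium Problem on Self Segment-Dense Sets}

In this section $\inte C$ may be empty. Following \cite{L15}, call $g:K\to Z$ \emph{strongly $C$-upper semicontinuous} at $x$ if, for each $k\in C\setminus\{0\}$, it sends some neighbourhood of $x$ into $g(x)+k-(C\setminus\{0\})$. A different choice of $N$ now gives \cite[Theorem 4.1]{L15}, again without local convexity.

\begin{theorem}
Let $X$ and $Z$ be Hausdorff topological vector spaces, and let $C\subseteq Z$ be a convex pointed cone. Let $K\subseteq X$ be nonempty, convex and compact, and let $D$ be self segment-dense in $K$. Suppose that $f:K\times K\to Z$ has the following properties:
\begin{itemize}
\item[(i)] for each $y\in D$, the map $f(\cdot,y)$ is strongly $C$-upper semicontinuous on $K$;
\item[(ii)] for each $x\in K$, the map $f(x,\cdot)$ is strongly $C$-upper semicontinuous on $K\setminus D$;
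\item[(iii)] for each $x\in D$, the map $f(x,\cdot)$ is $C$-convex on $D$;
\item[(iv)] $f(x,x)\notin-C\setminus\{0\}$ for each $x\in D$.
\end{itemize}
Then there is $x_0\in K$ such that $f(x_0,y)\notin-C\setminus\{0\}$ for all $y\in K$.
\end{theorem}

\begin{proof}
Let $N=-C\setminus\{0\}$. Since $C$ is pointed, a sum of two elements of $C$ vanishes only if both do, and \eqref{N1} follows. For a map $g$ that is strongly $C$-upper semicontinuous at $x$, the choice $k=-g(x)$ gives \eqref{N2}. The proof of Theorem \ref{main} used nothing else about $N$ or about semicontinuity, so it applies unchanged.
\end{proof}

\end{document}
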